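# A Short Proof of the Corrected Convergence Rate of an Adaptive Multi-step Levenberg-Marquardt Method

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zeng and Zhou studied a Levenberg-Marquardt (LM) method that keeps a Jacobian and the parameter $\mu\|J^TF\|^\delta$, $\delta\in(0,1]$, fixed over a block of $s$ steps. Their main theorem asserts superlinear convergence, of order $1+s$ per block, under a Hölderian local error bound of any order $\gamma\in(0,1]$. We show that the theorem is false as stated, and we prove each of its two assertions for exactly those $(\gamma,\delta)$ for which it is true. As in their theorem, the Jacobian is bounded and Lipschitz, and the iterates approach the solution set near a point where the error bound holds. For $\gamma>1/3$ the convergence is q-superlinear, of order $1+\delta s$ per block, and this order is exact when $\delta<1$. For $\gamma\le1/3$ superlinear convergence can fail. The proof is elementary and uses neither a constant rank theorem nor matrix perturbation theory.**

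***Index Terms*—multi-step LM method, nonlinear equations, Hölderian local error bound, superlinear convergence.**

## I. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ have a continuous Jacobian $J$, and let the system

$$F(x)=0 \tag{1}$$

have a nonempty solution set $X^*$. We write $\phi=\frac12\|F\|^2$ and $e(x)=\operatorname{dist}(x,X^*)$. The closed ball with centre $x$ and radius $b$ is $N(x,b)$. Vectors carry the Euclidean norm and matrices the operator norm. Our subject is the speed of an LM method for (1) that uses each Jacobian for several steps.

### A. Related Works

Yamashita and Fukushima [13] showed that a local error bound can replace nonsingularity in the analysis of the single-step LM method. Fan [6], [7] obtained higher orders by reusing the Jacobian, and Fan, Huang and Pan [8] made the reuse adaptive. Zeng and Zhou [14] combined the adaptive scheme with a parameter based on $\|J^TF\|^\delta$.

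For single-step methods, the new gradient $J^TF$ can be estimated directly from the linear system that defines the step. This is done by Behling, Gonçalves and Santos [2] and by Ahookhosh et al. [1, Proposition 4]; see also [10, Lemma 7]. We carry that idea over to a reused Jacobian. We also borrow the comparison of the LM step with the step to a nearest solution [13], and the convexity estimate for the predicted reduction [5], [14].

It is known that a Hölderian bound can improve itself. For isolated zeros, this is [1, Proposition 1]. Rebjock and Boumal [12, Remark 2.21] have a related result for Łojasiewicz exponents below $2/3$ of functions with a Lipschitz Hessian. Our Lemma 3.1 is of this kind, but it allows nonisolated zeros and does not require $\phi$ to be twice differentiable. Its proof uses a standard penalization in the spirit of Ekeland [4], and an empty-ball computation familiar from Federer's theory of reach [9].

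### B. Motivation

**Definition 1.1:** The *Hölderian local error bound of order* $\gamma\in(0,1]$ holds at $x^*\in X^*$ if there are $\kappa_l>0$ and $b\in(0,1)$ with

$$\kappa_l\,e(x)\le\|J(x)^TF(x)\|^\gamma,\qquad x\in N(x^*,b). \tag{2}$$

Let $d_k$ be the trial steps, let $k_i$ be the iterations at which the Jacobian is evaluated, and let $s_i=k_{i+1}-k_i$. Under the assumptions restated in Sections II and III, the main result [14, Theorem 3.1] asserts, for all $\gamma,\delta\in(0,1]$, that

$$\|d_{k_{i+1}}\|\le l\,\|d_{k_i}\|^{1+s_i} \tag{3}$$

for some constant $l$, and that the convergence is q-superlinear.

**This statement is false, so it cannot be proved in its printed generality.** The argument in [14] applies (2) as though $\gamma=1$, for instance in its formulas (45), (67) and (74). Just before its formula (72), it also substitutes a different LM parameter, which has the effect of assuming $\delta=1$. Under the same assumptions as [14], we establish the following for nonterminating runs.

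| Parameters | Inequality (3) | q-superlinear convergence |
|---|---|---|
| $\gamma>1/3$, $\delta=1$ | true | true |
| $\gamma>1/3$, $\delta<1$ | false; the exact exponent is $1+\delta s_i$ | true |
| $\gamma\le1/3$, any $\delta$ | false in general | false in general |

The argument in [14] relies on Powell's decrease estimate [11], the constant rank theorem of [3], perturbation of singular values, and an induction on two coupled estimates whose base case comes from [6]. We need none of these. We compare the LM step with three test vectors and then read the rate from one identity, (15). Lemma 3.1 is needed only when $\gamma<1$. No cited result is used in the proofs.

Section II states the algorithm and proves its global convergence. Section III derives the local rate, Section IV gives the counterexamples, and Section V concludes.

## II. The adaptive multi-step LM algorithm and its global convergence

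Write $F_k=F(x_k)$ and $J_k=J(x_k)$. The method of [14] is the following.

**Algorithm 1.**

*Step 0.* Choose $x_1\in\mathbb R^n$, an integer $t\ge1$, $\delta\in(0,1]$, $m_1>1>m_2>0$, $\mu_1\ge\mu_0>0$ and $0<p_0<p_1<p_2<p_3<1$. Put $k=i=k_1=1$.

*Step 1.* Put $G_k=J_{k_i}$ and $\lambda_k=\mu_{k_i}\|J_{k_i}^TF_{k_i}\|^\delta$. Stop if $G_k^TF_k=0$. Otherwise solve

$$(G_k^TG_k+\lambda_kI)d_k=-G_k^TF_k. \tag{4}$$

*Step 2.* Compute

$$Pred_k=\|F_k\|^2-\|F_k+G_kd_k\|^2,\qquad r_k=\frac{\|F_k\|^2-\|F(x_k+d_k)\|^2}{Pred_k}. \tag{5}$$

If $r_k\ge p_0$, accept the step and put $x_{k+1}=x_k+d_k$. Otherwise put $x_{k+1}=x_k$.

*Step 3.* Put

$$\mu_{k+1}=\begin{cases}m_1\mu_k,& r_k<p_1,\\ \mu_k,& p_1\le r_k\le p_3,\\ \max\{m_2\mu_k,\mu_0\},& r_k>p_3.\end{cases} \tag{6}$$

*Step 4.* If $r_k<p_2$ or $k-k_i+1=t$, put $k_{i+1}=k+1$ and increase $i$ by one. In either case, increase $k$ by one and return to Step 1.

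The indices $k_i\le k<k_{i+1}$ form the $i$th *block*, whose length is $s_i\le t$. Both $G_k$ and $\lambda_k$ are constant on a block, as in [14, (15)–(18)]. Step 1 of [14], taken alone, could suggest recomputing $\lambda_k$ at every iteration. We follow the update rule and the analysis of that paper, which keep it fixed. The two readings agree for $t=1$, and our counterexamples include that case.

Since the results are asymptotic, we have set the stopping tolerance to zero, and we consider only nonterminating runs. Then $F_k\ne0$, $d_k\ne0$ and $\lambda_k>0$ for all $k$. We write $a_k\lesssim b_k$ if $a_k\le Cb_k$ for all large $k$, with $C$ independent of $k$. We write $a_k\asymp b_k$ if also $b_k\lesssim a_k$.

**Assumption 2.1.** There are $\kappa_h,\kappa_b>0$ such that $\|J(x)-J(y)\|\le\kappa_h\|x-y\|$ and $\|J(x)\|\le\kappa_b$ for all $x,y$.

This gives $\|F(x)\|\le\kappa_be(x)$ and, for every matrix $G$,

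$$\|F(x+h)-F(x)-Gh\|\le\Big(\|J(x)-G\|+\frac{\kappa_h}2\|h\|\Big)\|h\|. \tag{7}$$

By (4), $d_k$ minimizes

$$\psi_k(d)=\|F_k+G_kd\|^2+\lambda_k\|d\|^2 .$$

The comparison $\psi_k(d_k)\le\psi_k(0)$ yields

$$\lambda_k\|d_k\|^2\le Pred_k\le\|F_k\|^2. \tag{8}$$

In particular, $Pred_k>0$ and $\|F_k\|$ is nonincreasing. For $k$ in the $i$th block, put

$$\eta_k=\kappa_h\sum_{j=k_i}^k\|d_j\|,\qquad R_k=F(x_k+d_k)-F_k-G_kd_k.$$

The sum has at most $t$ terms. Assumption 2.1 and (7) give

$$\|J_k-G_k\|\le\eta_k,\qquad\|J_{k+1}-G_k\|\le\eta_k,\qquad\|R_k\|\le\eta_k\|d_k\|. \tag{9}$$

**Lemma 2.1:** Let Assumption 2.1 hold. If $d_k\to0$ and $Pred_k\gtrsim\|F_k\|\|d_k\|$, then $r_k\to1$.

*Proof:* We have $\eta_k\to0$. By (8), $\|d_k\|\lesssim\|F_k\|$ and $\|F_k+G_kd_k\|\le\|F_k\|$. Expanding $\|F_k+G_kd_k+R_k\|^2$ in (5), we obtain

$$|r_k-1|\le\frac{2\|F_k\|\|R_k\|+\|R_k\|^2}{Pred_k}\lesssim\eta_k+\eta_k^2\to0.\qquad\blacksquare$$

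The next result is [14, Theorem 2.1]. We need it only in Section IV, and we include a short proof.

**Theorem 2.1:** Under Assumption 2.1, every nonterminating run satisfies $\liminf_k\|J_k^TF_k\|=0$.

*Proof:* Suppose not. Since $\|J_k^TF_k\|\le\kappa_b\|F_1\|$, we then have $\|J_k^TF_k\|\asymp1$. As $s_i\le t$ and $m_2\le\mu_{k+1}/\mu_k\le m_1$, it follows that $\lambda_k\asymp\mu_k\ge\mu_0$.

By (8), an accepted step lowers $\|F\|^2$ by at least $p_0\lambda_k\|d_k\|^2$. Hence $x_{k+1}-x_k\to0$, so $J_k-G_k\to0$ and $\|G_k^TF_k\|\asymp1$. The matrix in (4) has its eigenvalues in $[\lambda_k,\lambda_k+\kappa_b^2]$, and therefore

$$\|d_k\|\asymp1/\lambda_k\asymp1/\mu_k.$$

We claim that $\mu_k\to\infty$. If only finitely many steps are accepted, this follows from (6). Otherwise $d_j\to0$, and so $\mu_j\to\infty$, along the accepted indices $j$. The claim follows because $\mu_k\ge m_2\mu_j$ when $j$ is the last accepted index before $k$.

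Thus $d_k\to0$, and $Pred_k\ge\lambda_k\|d_k\|^2\gtrsim\|d_k\|\gtrsim\|F_k\|\|d_k\|$. Lemma 2.1 gives $r_k\to1$. Then $\mu_k$ is eventually nonincreasing, a contradiction. ∎

## III. Local convergence rate

**Assumption 3.1.** The bound (2) holds at some $x^*\in X^*$.

Put $e_k=e(x_k)$. As in [14] (the opening of Section III and formula (42) there), we consider a run with

$$e_k\to0\quad\text{and}\quad x_k\in N(x^*,b/2)\ \text{ for all large }k. \tag{10}$$

We first reduce every order $\gamma>1/3$ to order one. We then bound the steps and show that they are eventually accepted, after which the rate follows.

**Lemma 3.1:** Let Assumptions 2.1 and 3.1 hold with $\gamma>1/3$. There are $c,\epsilon>0$ such that $\|J(x)^TF(x)\|\ge c\,e(x)$ whenever $x\in N(x^*,b/2)$ and $e(x)\le\epsilon$.

*Proof:* Let $y\in N(x^*,2b/3)\setminus X^*$, and let $z$ minimize the coercive function

$$z\mapsto\phi(z)+4\phi(y)\|z-y\|^2/e(y)^2 .$$

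Comparison with the value at $y$ gives $\|z-y\|\le e(y)/2\le b/3$. Hence $z\in N(x^*,b)$ and $e(z)\ge e(y)/2$. By (2) and stationarity,

$$\big(\kappa_le(y)/2\big)^{1/\gamma}\le\|\nabla\phi(z)\|=\frac{8\phi(y)\|z-y\|}{e(y)^2}\le\frac{2\|F(y)\|^2}{e(y)}.$$

So there is $c_0>0$ with

$$\|F(y)\|\ge c_0\,e(y)^q\quad\text{on }N(x^*,2b/3),\qquad q=\frac{1+1/\gamma}2<2. \tag{11}$$

Fix $\rho\in(0,b/12]$ with $2\kappa_h\rho^{2-q}\le c_0$. Let $x\in N(x^*,b/2)$ with $0<e(x)\le\rho$, and let $\bar x$ be a nearest solution. Put $u=x-\bar x$ and $A=J(\bar x)$. Then (11) holds on $N(\bar x,\rho)$. We prove two facts.

*(a) The vector $u$ is orthogonal to $\ker A$.* If $Aw=0$, then $\|F(\bar x+\tau w)\|=O(\tau^2)$ as $\tau\to0$. By (11), $e(\bar x+\tau w)=o(|\tau|)$. Therefore

$$\|u\|=e(x)\le\|u-\tau w\|+o(|\tau|)=\|u\|-\tau\,\frac{u^Tw}{\|u\|}+o(|\tau|).$$

Since $\tau$ may have either sign, $u^Tw=0$.

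*(b) Every positive eigenvalue of $A^TA$ exceeds $(\kappa_h\rho)^2$.* Let $A^TAv=\sigma^2v$ with $\|v\|=1$ and $\sigma>0$, and put $\tau=\sigma/\kappa_h$. For every solution $\bar x+w$, (7) gives

$$\sigma\,v^Tw=\frac{(Av)^TAw}{\sigma}\le\|Aw\|\le\frac{\kappa_h}2\|w\|^2 .$$

This says that $\|w-\tau v\|\ge\tau$. Hence $y=\bar x+\tau v$ has $e(y)=\tau$. Moreover,

$$\|F(y)\|\le\sigma\tau+\frac{\kappa_h}2\tau^2<2\kappa_h\tau^2.$$

If $\tau\le\rho$, the right side is at most $c_0\tau^q$, contrary to (11). So $\tau>\rho$, which proves (b).

By (a) and (b), $\|A^TAu\|\ge(\kappa_h\rho)^2\|u\|$. On the other hand,

$$J(x)^TF(x)-A^TAu=(J(x)-A)^TF(x)+A^T(F(x)-Au)$$

has norm at most $\frac32\kappa_h\kappa_b\|u\|^2$. Since $\|u\|=e(x)$, the lemma holds with $c=(\kappa_h\rho)^2/2$ and $\epsilon$ small enough. ∎

For $k$ in the $i$th block, let $E_k=e_{k_i}$ be the error at the start of the block. Under (10), $E_k\to0$. If $\gamma>1/3$, Lemma 3.1 gives

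$$e_k\lesssim\|J_k^TF_k\|\le\kappa_b\|F_k\|\le\kappa_b^2e_k.$$

Since $\|F_k\|$ is nonincreasing, $\mu_k\ge\mu_0$ and $\delta\le1$, we conclude that

$$e_k\asymp\|F_k\|\asymp\|J_k^TF_k\|,\qquad e_k\lesssim E_k\lesssim E_k^\delta\lesssim\lambda_k. \tag{12}$$

**Lemma 3.2:** Let Assumptions 2.1 and 3.1 hold with $\gamma>1/3$, and let a nonterminating run satisfy (10). Then $\|d_k\|\lesssim e_k$, $\eta_k\lesssim E_k$ and $r_k\to1$.

*Proof:* By (8) and (12), $\|d_k\|^2\le\|F_k\|^2/\lambda_k\lesssim E_k$. Summing the step lengths within a block gives $\eta_k\lesssim E_k^{1/2}$.

Let $x_k+h_k$ be a solution nearest to $x_k$, so that $\|h_k\|=e_k$. By (7) and (9),

$$\|F_k+G_kh_k\|\le\Big(\eta_k+\frac{\kappa_h}2e_k\Big)e_k\lesssim E_k^{1/2}e_k. \tag{13}$$

The comparison $\psi_k(d_k)\le\psi_k(h_k)$ now gives

$$\|d_k\|^2\le e_k^2+\|F_k+G_kh_k\|^2/\lambda_k\lesssim e_k^2.$$

Summing within a block again gives $\eta_k\lesssim E_k$.

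Finally, put $\theta_k=\min\{1,\|d_k\|/e_k\}$. By the bound just proved, $\theta_k\asymp\|d_k\|/e_k$. Since $\|\theta_kh_k\|\le\|d_k\|$, the comparison $\psi_k(d_k)\le\psi_k(\theta_kh_k)$ implies

$$\|F_k+G_kd_k\|\le\|F_k+\theta_kG_kh_k\|\le(1-\theta_k)\|F_k\|+\theta_k\|F_k+G_kh_k\|.$$

By (12) and (13), the right side is at most $(1-\theta_k/2)\|F_k\|$ for large $k$. Hence $Pred_k\ge\frac12\theta_k\|F_k\|^2\gtrsim\|F_k\|\|d_k\|$, and Lemma 2.1 gives $r_k\to1$. ∎

**Theorem 3.1:** Let Assumptions 2.1 and 3.1 hold with $\gamma>1/3$, let $\delta\in(0,1]$, and let a nonterminating run of Algorithm 1 satisfy (10). Then $\{x_k\}$ converges q-superlinearly to a solution of (1), and $s_i=t$ for all large $i$. Moreover, there is $l>0$ such that

$$\|d_{k_{i+1}}\|\le l\,\|d_{k_i}\|^{1+\delta s_i}\qquad\text{for all }i. \tag{14}$$

For $\delta=1$, this is (3). For $\delta<1$, we have $\|d_{k_{i+1}}\|\asymp\|d_{k_i}\|^{1+\delta t}$, and (3) fails for every $l$.

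*Proof:* By Lemma 3.2, $r_k>p_3$ for all large $k$. So eventually every step is accepted, $s_i=t$ and $\mu_k=\mu_0$. By (12), $\lambda_k\asymp E_k^\delta$.

Equation (4) says that $G_k^T(F_k+G_kd_k)=-\lambda_kd_k$. For an accepted step, this can be written as

$$J_{k+1}^TF_{k+1}+\lambda_kd_k=(J_{k+1}-G_k)^TF_{k+1}+G_k^TR_k. \tag{15}$$

By (9) and Lemma 3.2, the right side has norm at most $\eta_k(\|F_k\|+\kappa_b\|d_k\|)\lesssim E_ke_k$. Also $\lambda_k\|d_k\|\lesssim E_k^\delta e_k$. Thus (12) gives

$$e_{k+1}\lesssim E_k^\delta\,e_k. \tag{16}$$

In particular, $e_{k+1}\le e_k/2$ for large $k$. It follows that $\|d_k\|\ge e_k-e_{k+1}\ge e_k/2$ and $\sum_{j\ge k}\|d_j\|\lesssim e_k$. Hence $x_k$ converges to some $\hat x\in X^*$, and

$$\|x_k-\hat x\|\asymp e_k\asymp\|d_k\|.$$

Since $E_k\to0$, (16) shows that the convergence is q-superlinear.

Multiplying (16) over the $t$ steps of a block gives $e_{k_{i+1}}\lesssim e_{k_i}^{1+\delta t}$, which is (14) for large $i$. Because no $d_{k_i}$ vanishes, enlarging $l$ covers the remaining indices.

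Now let $\delta<1$. The right side of (15) is then negligible compared with $\lambda_k\|d_k\|\asymp E_k^\delta e_k$. So (16) holds with $\asymp$, and multiplication over a block gives $\|d_{k_{i+1}}\|\asymp\|d_{k_i}\|^{1+\delta t}$. Consequently,

$$\frac{\|d_{k_{i+1}}\|}{\|d_{k_i}\|^{1+s_i}}\asymp\|d_{k_i}\|^{-(1-\delta)t}\to\infty.\qquad\blacksquare$$

## IV. Counterexamples

Two scalar problems show that both corrections are necessary. Take any admissible parameters in Algorithm 1, any $x_1\in(0,1]$, and

$$F(x)=ax+\sqrt{1+x^2}-1,\qquad a\in\{0,2\}.$$

In both cases $X^*=\{0\}$. Assumption 2.1 holds because $|J|\le3$ and $0<J'\le1$.

On $(0,\infty)$, both $F$ and $J$ are positive and increasing, and $F(x)\le xJ(x)$ by convexity. So if $0<x_k\le x_{k_i}$, where $k$ lies in the $i$th block, then

$$0<-d_k=\frac{G_kF_k}{G_k^2+\lambda_k}<\frac{F_k}{G_k}\le\frac{F_k}{J_k}\le x_k. \tag{17}$$

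By induction, the run never terminates, and $x_k$ is positive and nonincreasing. Theorem 2.1 forces its limit to be $0$. Thus (10) holds.

**Problem 1** ($a=2$, $\delta<1$). Here $J\ge1$, so $|J(x)F(x)|\ge|x|$, and (2) holds for every $\gamma\in(0,1]$. All hypotheses of [14, Theorem 3.1] are satisfied. Nevertheless, (3) fails by the last assertion of Theorem 3.1 above.

**Problem 2** ($a=0$, any $\delta$). Put $\omega=\sqrt{1+x^2}$. For $0<|x|\le1$,

$$|J(x)F(x)|=\frac{|x|^3}{\omega(1+\omega)}\ge\frac{|x|^3}4,\qquad\left|\frac{F(x)}{J(x)}\right|=\frac{\omega\,|x|}{1+\omega}\le\frac23|x|.$$

The first inequality gives (2) for every $\gamma\le1/3$. The second, together with (17), gives

$$x_{k+1}\ge x_k/3,\qquad x_{k_{i+1}}\ge3^{-t}x_{k_i}. \tag{18}$$

So neither $\{x_k\}$ nor $\{x_{k_i}\}$ converges superlinearly.

Inequalities (3) and (14) fail as well. Since $d_k\to0$, either of them would make $|d_{k_i}|$ decay faster than every geometric sequence. Within a block we have $|d_k|\le|d_{k_i}|$, because $G_k$ and $\lambda_k$ are fixed and $F_k$ is nonincreasing. Hence $x_{k_i}\le t\sum_{j\ge i}|d_{k_j}|$ would also decay faster than every geometric sequence, contrary to (18).

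## V. Conclusions

For a bounded Lipschitz Jacobian and nonterminating runs satisfying (10), the error bound (2) guarantees superlinear convergence of Algorithm 1 exactly when $\gamma>1/3$. In that range, (2) already implies the bound of order one near $x^*$, and identity (15) gives the order $1+\delta t$ per block. The order $1+t$ claimed in [14] is guaranteed exactly when $\gamma>1/3$ and $\delta=1$.
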